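# On the Connectedness of Timetables with Precedence Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

Clash-free timetables are connected by Kempe-exchanges once the number of timeslots exceeds the degeneracy of the conflict graph. We ask how many timeslots guarantee connectedness if some events must also precede others. Let $h$ be the largest number of events in a precedence chain, and let the *constraint graph* contain both the conflicts and the precedence pairs. Suppose that all timeslots are available and rooms are ignored. We show that no function of $h$ and the degeneracy suffices. For planar constraint graphs the worst-case number is $\Theta(h^3)$, although $4h$ timeslots suffice for a timetable to exist. For treewidth $w\ge 3$ it is $w^{\Theta(h)}$, and it is $\Theta(w^h)$ for fixed $h\ge2$. It is finite whenever the subdivisions of a fixed graph are excluded. The upper bounds extend to availability requirements that leave each event enough timeslots on every day.

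## 1 Introduction

Many heuristics for university timetabling first construct a feasible timetable and then improve it by local changes that keep it feasible. A standard local change is the Kempe-exchange. Such a heuristic can reach the optimum from every starting point only if its search space is connected.

If the only requirement is that conflicting events get different timeslots, timetables are colorings of the conflict graph. Las Vergnas and Meyniel [8] proved that the colorings of a $d$-degenerate graph with more than $d$ colors are connected. Mühlenthaler and Wanka [11] brought this theorem to timetabling and extended it to timeslot availability requirements. The list coloring setting was later developed by Cranston and Mahmoud [2], among others.

Mühlenthaler and Wanka name a second kind of requirement that is common in practice, but do not analyze it. A *precedence requirement* says that one event takes place before another. Timetables then become colorings of mixed graphs [5], whose existence and complexity are well studied; see [9] for recent work. Lewis and Thompson [10] examined connectedness experimentally for post-enrollment timetabling, a model with such requirements. We are not aware of an earlier bound on the number of timeslots that guarantees connectedness in their presence.

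If precedence chains have at most $h$ events, one can reserve $d+1$ timeslots for each position in a chain. It is therefore tempting to expect that about $h(d+1)$ timeslots suffice. We show that this fails already for $h=d=2$, where no number of timeslots suffices. A bound is recovered by controlling the degeneracy of all minors of the constraint graph, or just by excluding a subdivision. This bound is exponential in $h$, which is unavoidable even for treewidth three. Our main result is that for planar constraint graphs the worst-case number of timeslots is *cubic* in $h$. The same holds if $K_{3,t}$ is excluded as a minor, for fixed $t\ge3$.

Our arguments use the theorem of [8, 11, 2] to rearrange single days. The results resemble the bounds on the dimension of a poset in terms of its height and the sparsity of its cover graph [6, 13], which suggested the graph classes considered here. We use no results on dimension.

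Section 2 fixes the model. Section 3 proves the conditions for connectedness, and Section 4 compares them with explicit disconnected instances.

## 2 Background

### 2.1 Timetabling with Precedence Requirements

**Definition 1.** An *instance* consists of

- a finite nonempty set $V$ of events and the timeslots $[p]=\{1,\dots,p\}$,
- a *conflict graph* on $V$,
- a set of *arcs* $u\to v$ on $V$ without directed cycles,
- a set $\alpha(v)\subseteq[p]$ of available timeslots for each event $v$.

A *timetable* is a map $c:V\to[p]$ such that $c(v)\in\alpha(v)$ for all $v$, conflicting events get different timeslots, and $c(u)<c(v)$ for every arc $u\to v$.

As in [11], rooms are ignored. The *constraint graph* $G$ joins two events if they form a conflict or an arc. Adjacency always refers to $G$. We write $u\preceq v$ if there is a directed path, possibly trivial, from $u$ to $v$. The *level* $\ell(v)$ is the largest number of events on a directed path ending in $v$. The *height* is the largest level, and $h$ always denotes an upper bound on it. Giving each level its own timeslots shows that $h\chi(G)$ timeslots admit a timetable if all are available.

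### 2.2 Sparse Graphs

Let $d$ be the degeneracy of $G$, that is, the largest minimum degree of a subgraph. Let $D\ge1$ be an integer such that every minor of $G$ has a vertex of degree at most $D$. Thus $D$ bounds the *contraction degeneracy* [1]. We have $d\le D$, and a minor with $n\ge1$ vertices has fewer than $Dn$ edges.

One can take $D=5$ for planar graphs, $D=w$ for treewidth at most $w$, and $D=O(r\sqrt{\log r})$ for graphs without a $K_r$ minor [7, 12].

### 2.3 The Reconfiguration Problem

A *Kempe-exchange* swaps two colors on one component of the subgraph induced by these colors. The *search space* has the timetables as nodes, two being adjacent if they differ by a Kempe-exchange in $G$.

The *window* of an event $v$ in a timetable $c$ consists of the timeslots that lie after all in-neighbors and before all out-neighbors of $v$.

**Remark 1.** An exchange between two timetables moves each event within its window. Indeed, let $v$ move from $i$ to $j>i$. An out-neighbor $u$ with $c(u)\le j$ would still be in a timeslot at most $j$ afterwards, which is impossible. The case $j<i$ is symmetric. In particular, taking the components in the conflict graph instead of $G$ gives the same search space.

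**Theorem 1** ([2, Corollary 2]; see also [8, 11]). *If every vertex of a $d$-degenerate graph has a list of more than $d$ colors, then list colorings exist, and any two are connected by Kempe-exchanges through list colorings.*

## 3 The Connectedness of Timetables with Precedence Requirements

Throughout this section we assume that $[p]$ is split into $q$ consecutive intervals, called *days*, such that

$$\text{every event has more than } d \text{ available timeslots on each day.}\tag{1}$$

If all timeslots are available, we can take $q=\lfloor p/(d+1)\rfloor$. We first extract a rigid structure from a disconnected search space. We then show that it cannot occur in a sparse graph if $q$ is large.

### 3.1 Describing the search space by days

Given a timetable, let $\beta(v)\in[q]$ be the day of $v$. A *cluster* is a component of the subgraph induced by the events of one day. An event is *fixed* if its cluster contains both ends of some arc. Let $F$ be the set of fixed events.

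Moving $v$ to a day $j\ne\beta(v)$ is *admissible* if all in-neighbors of $v$ are on days before $j$, all out-neighbors are on days after $j$, and $v$ has no fixed neighbor on day $j$.

**Proposition 1.** *An admissible move of $v$ can be realized by a path in the search space that changes the day of no other event. Afterwards, the set of fixed events is contained in $F\setminus\{v\}$.*

*Proof.* Let $X$ be the set of non-fixed events on day $j$, and use the available timeslots of that day as lists. By Theorem 1, $G[X\cup\{v\}]$ has a list coloring $c'$, and the current coloring of $G[X]$ can be transformed into $c'|_X$. These are Kempe-exchanges in $G$, because $X$ is a union of clusters. They respect the arcs, because every arc with an end in $X$ has its other end on another day.

Now $v$ has no neighbor in timeslot $c'(v)$, and one exchange puts it there. The new cluster of $v$ contains no arc, and every other cluster is contained in a former cluster. ∎

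**Proposition 2.** *Let $q\ge h$. Then timetables exist. If the search space is disconnected, there are a timetable with $F\neq\emptyset$ and sets $S_z\subseteq[q]$ for $z\in F$ with the following properties.*

*(a) We have $\beta(z)\in S_z$ and $|S_z|\le h$. Every cluster contained in $F$ has an event $z$ with $|S_z|\le h-1$.*

*(b) Let $J$ be a nonempty interval of days disjoint from $S_z$. Then some event $y$ has, on every day of $J$, a fixed neighbor incomparable with $y$. If $J$ lies after $\beta(z)$, then $z\preceq y$ and $\beta(y)<\min J$. Otherwise $y\preceq z$ and $\beta(y)>\max J$.*

We call $y$ the *guard* of $J$ for $z$.

*Proof.* Call a timetable *layered* if $\beta=\ell$. By Theorem 1, applied day by day, layered timetables exist and lie in one component of the search space. If $F=\emptyset$, then $\beta$ increases strictly along arcs, so $\beta\ge\ell$. Taking the events in order of increasing level, we can then bring each $v$ to day $\ell(v)$ by an admissible move, unless it is there already.

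Hence a disconnected search space has a component in which $F$ is never empty. Choose a timetable $c$ in this component with $|F|$ minimum. By Proposition 1, any sequence of admissible moves from $c$ leaves $F$ unchanged and moves no event of $F$.

Starting from $c$, make admissible moves to later days for as long as possible, and let $\beta^+$ be the resulting assignment of days. Starting again from $c$, obtain $\beta^-$ by moves to earlier days. Then $\beta^-\le\beta\le\beta^+$, with equality on $F$, and all three maps are non-decreasing along arcs.

For $z\in F$, put $y_0=z$. For $i\ge0$, let $y_{i+1}$ be an out-neighbor of $y_i$ minimizing $\beta^+$, and let $y_{-i-1}$ be an in-neighbor of $y_{-i}$ maximizing $\beta^-$. Continue in each direction for as long as such a neighbor exists. Define

$$S_z=\{\beta^+(y_i):i\ge0\}\cup\{\beta^-(y_i):i<0\}.$$

The $y_i$ form a directed path, so $|S_z|\le h$. If $z$ is the tail of an arc inside a cluster, then $\beta^+(y_1)=\beta^+(y_0)$. This proves (a).

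For (b), assume by symmetry that $J$ lies after $\beta(z)$. Let $y$ be the last $y_i$ with $i\ge0$ and $\beta^+(y_i)<\min J$. Then $\beta(y)<\min J$. Since $J$ avoids $S_z$, every out-neighbor $u$ of $y$ has $\beta^+(u)>\max J$.

In the timetable defining $\beta^+$, moving $y$ to a day $j\in J$ is not admissible. So $y$ has a fixed neighbor on day $j$. This neighbor is incomparable with $y$, since no event comparable with $y$ has its $\beta^+$-value in $J$. ∎

For the rest of Section 3 we suppose that the search space is disconnected and fix the objects of Proposition 2. Their properties are preserved if we reverse all arcs and the order of time.

For an interval $I$ of days, an *$I$-piece*, or a piece *over* $I$, is a component of $G[\beta^{-1}(I)]$ that contains a fixed event. A directed path between two events of $\beta^{-1}(I)$ stays in that set. If $I$ is split into intervals, the *parts* of an $I$-piece $K$ are the pieces over these intervals that lie in $K$. They are disjoint and connected, and they cover $K\cap F$.

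**Proposition 3.** *Let $K$ be a $J$-piece and let $z\in K\cap F$.*

*(a) If $I\supseteq J$ is an interval and $S_z$ avoids $I\setminus J$, then there are at most two events in $K$ that together have a fixed neighbor on every day of $I\setminus J$.*

*(b) If an interval $J'$ of at least $h$ days directly follows $J$, then some $y\in K$ with $z\preceq y$ is adjacent to a $J'$-piece. If $J'$ directly precedes $J$, the same holds with $y\preceq z$.*

*Proof.* (a) The set $I\setminus J$ consists of at most two intervals. Their guards are comparable with $z$ and have their days in $J$, so they lie in $K$.

(b) Let $J'$ follow $J$. Since $\beta(z)\in S_z\setminus J'$, some $j\in J'$ is not in $S_z$. Follow a directed path from $z$ to the guard of $\{j\}$, and then step to a fixed neighbor on day $j$. Days do not decrease along this path. So an initial segment lies in $K$ and the rest lies in a $J'$-piece. ∎

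### 3.2 Excluded minors and subdivisions

Each proof below constructs intervals $I_0\supseteq\dots\supseteq I_{h-1}$ and $I_i$-pieces $K_i$ with $K_0\supseteq\dots\supseteq K_{h-1}$, such that

$$S_z\cap(I_i\setminus I_{i+1})\neq\emptyset\qquad\text{for all }0\le i<h-1\text{ and }z\in K_{i+1}\cap F.\tag{2}$$

This is a contradiction. For every $z\in K_{h-1}\cap F$, the set $S_z$ also contains $\beta(z)\in I_{h-1}$, so $|S_z|\ge h$. But $K_{h-1}$ contains a whole cluster of fixed events, contrary to Proposition 2(a).

**Theorem 2.** *Under assumption (1), the search space is connected if $q\ge(D+2)^{h-1}$.*

*Proof.* Note that $q\ge h$. Let $I_0=[q]$ and let $K_0$ be any $I_0$-piece. Suppose that $i<h-1$ and $|I_i|\ge(D+2)^{h-1-i}$. Split $I_i$ into $D+2$ intervals of length at least $(D+2)^{h-2-i}$.

Contracting the parts of $K_i$ gives a minor of $G$. So some part $K_{i+1}$, over an interval $I_{i+1}$, is adjacent to at most $D$ other parts. In one of the other $D+1$ intervals it therefore has no fixed neighbor. Proposition 3(a) gives (2). ∎

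If all timeslots are available, the condition reads $p\ge(d+1)(D+2)^{h-1}$. For $h=1$ this is the condition of Las Vergnas and Meyniel.

For subdivisions we use a structure theorem, as Walczak [13] did for dimension. Erde and Weißauer [3, Theorem 4] proved that a graph with no subdivision of $K_r$ has a tree-decomposition of adhesion less than $r^2$ in which every torso either has fewer than $r^2$ vertices of degree at least $2r^4$ or has no $K_{2r^2}$ minor.

**Theorem 3.** *There is an absolute integer constant $C$ with the following property. If $G$ contains no subdivision of $K_r$, then $d<Cr^4$, and under assumption (1) the search space is connected for $q\ge(Cr^4)^{h-1}$.*

*Proof.* Let $D_0=O(r^2\sqrt{\log r})$ be an integer bound on the minimum degree of graphs without a $K_{2r^2}$ minor. Put $D'=r^2+\max\{2r^4,D_0\}$. We claim that every nonempty family of disjoint connected sets in $G$ has a member in which each vertex is adjacent to at most $D'$ other members.

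Suppose instead that every member $K$ has a vertex $v_K$ adjacent to more than $D'$ other members. Root the decomposition. The *top* of a member is the node nearest the root whose bag meets it. Let $x$ be a top of maximum depth, $B$ its bag, and $\mathcal P$ the set of members with top $x$.

Let $K\in\mathcal P$. Every member adjacent to $K$ meets a bag at or below $x$, and hence meets $B$. If it is not in $\mathcal P$, it meets the adhesion set between $x$ and its parent. So $v_K$ is adjacent to more than $D'-r^2$ other members of $\mathcal P$. Moreover $v_K\in B$, since otherwise all members adjacent to $v_K$ would meet the adhesion set between $x$ and one child.

A connected set that meets $B$ has a connected trace in the torso. Applying this to $K'\cup\{v_K\}$ shows that $v_K$ has a torso neighbor in each member $K'$ adjacent to it. Thus the torso has more than $r^2$ vertices of degree at least $2r^4$. The traces of $\mathcal P$ also give a minor of the torso with minimum degree above $D_0$. This contradiction proves the claim.

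Families of singletons give $d\le D'$. Now repeat the proof of Theorem 2 with $2D'+2$ intervals, choosing $K_{i+1}$ by the claim. Any two of its events are adjacent to at most $2D'$ other parts, so Proposition 3(a) again gives (2). ∎

### 3.3 Planar and $K_{3,t}$-minor-free constraint graphs

So far, each step divides the length of the interval by a constant. If $G$ has no $K_{3,t}$ minor, it suffices to remove $O(h^2)$ days per step. Put

$$\rho=4D,\qquad \sigma=8tD^2h^2 .$$

Consider a family of disjoint connected sets, all disjoint from a piece $K$. It is a *roof* of $K$ if for every $z\in K\cap F$ some $y\in K$ with $z\preceq y$ is adjacent to a member. A *floor* is defined in the same way with $y\preceq z$.

**Proposition 4.** *Let $G$ have no $K_{3,t}$ minor. Suppose that a $J$-piece $K$ has a roof $\mathcal U$ and a floor $\mathcal L$ such that the members of $\mathcal U$ are disjoint from those of $\mathcal L$ and $|\mathcal U|+|\mathcal L|\le\rho$. Then $|J|<\sigma$.*

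*Proof.* Suppose that $|J|\ge\sigma$, and let $N=4D^2(t-1)h$. Then $|J|>h+(h+1)N$. For any $z\in K\cap F$, the set $J\setminus S_z$ therefore contains an interval of more than $N$ days. Its guard $y$ lies in $K$ and has more than $N$ fixed neighbors in $K$ that are incomparable with $y$.

More than $4D^2(t-1)$ of these neighbors have the same level, so they are pairwise incomparable. Each has a directed path in $K$ to a neighbor of some $U\in\mathcal U$, and one from a neighbor of some $L\in\mathcal L$. Since $|\mathcal U||\mathcal L|\le4D^2$, some $t$ of them, say $z_1,\dots,z_t$, share the pair $(U,L)$.

Add to $U$ the events that follow the $z_i$ on their outgoing paths. Add to $L$ the events that precede the $z_i$ on their incoming paths. The resulting sets $U^*$ and $L^*$ are connected and adjacent to every $z_i$. Because $y,z_1,\dots,z_t$ are pairwise incomparable, $U^*$ and $L^*$ are disjoint and contain none of these events. So $U^*$, $L^*$, $\{y\}$ and the $z_i$ form a $K_{3,t}$ minor. ∎

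**Theorem 4.** *Let $G$ have no $K_{3,t}$ minor. Under assumption (1), the search space is connected if $q\ge t(4Dh)^3$.*

*Proof.* We have $q\ge2h\rho\sigma$. Split $[q]$ into two intervals of length at least $h\rho\sigma$. Some piece $K_0$ over one of them is adjacent to at most $D$ pieces over the other. By symmetry, assume that $K_0$ lies over the first interval, $I_0$. By Proposition 3(b), the adjacent pieces form a roof of $K_0$.

We maintain that $|I_i|\ge(h-i)\rho\sigma$ and that $K_i$ has a roof $\mathcal U$ with at most $\rho$ members. Let $i<h-1$. Split $I_i$ into an initial interval $I_{i+1}$ followed by $\rho$ *short* intervals of length $\sigma$. Let $\mathcal P$ be the set of parts of $K_i$.

All these intervals have at least $h$ days. By repeated use of Proposition 3(b), there is a part over each of them, so $|\mathcal P|>|\mathcal U|$. The minor formed by $\mathcal P\cup\mathcal U$ thus has fewer than $2D|\mathcal P|$ edges. Hence some $K_{i+1}\in\mathcal P$ is adjacent to fewer than $\rho$ other members of $\mathcal P\cup\mathcal U$.

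If $K_{i+1}$ lies over the last interval, then directed paths in $K_i$ cannot leave it, so the adjacent members of $\mathcal U$ form a roof of it. Otherwise the adjacent parts over the next interval form a roof, by Proposition 3(b).

If $K_{i+1}$ lay over a short interval, the adjacent parts over the preceding interval would form a floor, contradicting Proposition 4. So $K_{i+1}$ is an $I_{i+1}$-piece, and the invariant is maintained. Finally, $K_{i+1}$ has no fixed neighbor in at least one of the $\rho$ short intervals. Proposition 3(a) gives (2). ∎

## 4 Results

From now on all timeslots are available. For a class of graphs, let $T(h)$ be the least number such that every instance with constraint graph in the class, height at most $h$ and $p\ge T(h)$ has a nonempty connected search space.

Table 1 collects our bounds. The upper bounds follow from Theorems 2–4, and the lower bounds from the instances below. For treewidth $w$, cliques also give $T(h)>w$ for every $h$.

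**Table 1.** Bounds on $T(h)$.

| constraint graphs | lower bound | upper bound |
|---|---|---|
| planar | $\lfloor h/7\rfloor^3$ for $h\ge28$ | $144000\,h^3$ |
| no $K_{3,t}$ minor, $t\ge3$ | $\lfloor h/7\rfloor^3$ for $h\ge28$ | $O_t(h^3)$ |
| treewidth $\le3$ | $2^{h-1}$ for $h\ge5$ | $4\cdot5^{h-1}$ |
| treewidth $\le w$, $w\ge3$ | $\lceil w/2\rceil^{\lfloor (h-1)/2\rfloor}$ for $h\ge11$ | $(w+1)(w+2)^{h-1}$ |
| treewidth $\le w$, $w$ large given $h$ | $\lfloor w/(2h)\rfloor^{h}$ for $h\ge2$ | $(w+1)(w+2)^{h-1}$ |
| no subdivision of $K_r$ | – | $(Cr^4)^h$ |
| 2-degenerate | $\infty$ for $h\ge2$ | – |

In a timetable, call an event *pinned* if its window is a single timeslot. Call it *blocked* if it has a pinned neighbor in every timeslot of its window other than its own. Pinned events are blocked.

**Proposition 5.** *A timetable in which all events are blocked is isolated in the search space. If some timetable is isolated, the conflict graph is bipartite and $p>2h$, then the search space is disconnected.*

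*Proof.* By Remark 1, no exchange moves a pinned event, and an exchange that moves a blocked event would also move a pinned neighbor.

For the second claim, assign $2\ell(v)-1$ or $2\ell(v)$ to $v$ according to its side of the bipartition. This timetable is not isolated, since an event without out-neighbors can move to the empty timeslot $p$. ∎

### 4.1 Degeneracy two

The first instance couples two families of binomial trees, the standard bad examples for first-fit coloring [4].

**Theorem 5.** *For every $p\ge5$ there is an instance of height 2 with a disconnected search space whose conflict graph is a forest and whose constraint graph is 2-degenerate.*

*Proof.* For $1\le j<p$, take a tree of conflicts with root $a_j$ in timeslot $j$, in which every event has one child in each earlier timeslot. Call these events *early*. For $1<j\le p$, take a tree of *late* events with root $b_j$ in timeslot $j$, in which every event has one child in each later timeslot. Add an arc from each early event in timeslot $i$ to $b_{i+1}$, and from $a_{i-1}$ to each late event in timeslot $i$.

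The roots induce a matching in $G$. Apart from its children, every other event is adjacent only to its parent and one root. So $G$ is 2-degenerate.

By Remark 1, an exchange cannot move an early event to a later timeslot. It cannot move it to an earlier one either, since one of its children would move to a later one. Late events are symmetric. So the timetable is isolated, and Proposition 5 applies. ∎

### 4.2 Bounded treewidth

**Theorem 6.** *For $m\ge2$ and $k\ge0$ there is an instance with $p=m^k$, treewidth at most $2m-1$, a bipartite conflict graph and an isolated timetable. Its height is at most $2k+1$, and at most $k+1$ if $m=2$.*

*Proof.* For events $a,b,x$ with $c(b)-c(a)=m^k+1$, we define a gadget $X_k(a,b;x)$ whose new events lie strictly between $c(a)$ and $c(b)$. The gadget $X_0$ has one new event $z$ with $a\to z\to b$, which conflicts with $x$ unless $c(x)=c(z)$.

For $X_{k+1}$, split the timeslots between $c(a)$ and $c(b)$ into $m$ blocks of length $m^k$. A *team* consists of $a_1=a$, $b_m=b$ and new events $a_2,\dots,a_m,b_1,\dots,b_{m-1}$. Here $a_i$ lies directly before block $i$ and $b_i$ directly after it. The new members get the arcs $a\to a_i$ and $b_i\to b$. For every $i$ and every new member $y\notin\{a_i,b_i\}$, the team gets a gadget $X_k(a_i,b_i;y)$. There is at least one such $y$ for each $i$. Take $m$ teams that share only $a$ and $b$, and add $X_k(a_i,b_i;x)$ to the $i$-th team.

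By induction, each gadget has three properties:

- $a$ has an out-neighbor in timeslot $c(a)+1$, and $b$ has an in-neighbor in timeslot $c(b)-1$;
- $x$ has a pinned neighbor in every timeslot strictly between $c(a)$ and $c(b)$ other than $c(x)$;
- all new events are blocked.

For the last property, note that the window of a new $a_i$ lies in the blocks before block $i$, and that of a new $b_i$ in the blocks after it.

A directed path of new events consists of at most one $a_i$, then new events of one smaller gadget, then at most the corresponding $b_i$. For $m=2$, only one of $a_i,b_i$ is new. This gives the height bounds.

For a tree-decomposition, join the bag $\{a,b,x\}$ to the bag $\{a,b,x,a_i,b_i\}$ of the $i$-th team, and join that bag to a bag holding the whole team. These bags have at most $2m$ events, and one of them contains the three terminals of each smaller gadget. Every conflict joins the new event of a gadget $X_0$ to an event of another kind, so the conflict graph is bipartite.

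Finally take $c(a)=0$ and $c(b)=m^k+1$, and delete $a,b,x$. This changes no remaining window, so Proposition 5 applies. ∎

Graphs of treewidth three have no $K_5$ minor and no $K_{4,4}$ minor. So neither graph can replace $K_{3,t}$ in a polynomial bound. Next we show that the exponent of $w$ given by Theorem 2 is optimal for fixed $h$.

**Theorem 7.** *If $m,h\ge2$ and $m^h>2mh^2$, there is an instance with $p\ge m^h$, height at most $h$, treewidth less than $2mh$ and a disconnected search space.*

*Proof.* Call a timetable *full* if every timetable in its component uses all timeslots. A conflict clique $K_m$ with $m$ timeslots has a full timetable. Given an instance $M$ with a full timetable on $p$ timeslots, we construct one with $mp+m-1$ timeslots.

Take blocks $B_1,\dots,B_m$ of $p$ timeslots, separated by single timeslots. Between $B_j$ and $B_{j+1}$ put an *early* event $a_j$ and a *late* event $b_j$. Put one early and one late copy of $M$, with its full timetable, in each block.

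Every early event $v$ gets conflicts with all $a_i$ in earlier timeslots. For each block entirely before $c(v)$, it also gets conflicts with all events of a new early copy in that block. Apply this rule to the new events as well; the process ends because the blocks get earlier. Treat late events symmetrically. For $j<m$, add arcs from all events of early copies in $B_j$ to $b_j$, and from $a_j$ to all events of late copies in $B_{j+1}$.

We claim that exchanges keep the $a_j$ and $b_j$ in place, and keep every copy in its block with a full timetable. An exchange within a block acts on a single copy, so it preserves this property. Consider any other pair of timeslots $i<j$. By Remark 1, no early event can move from $i$ to $j$. An early event in $j$ has an early neighbor in $i$, so it cannot move to $i$ either. Late events are symmetric. This proves the claim, and the new timetable is full.

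The height grows by at most one. Without the $2m-2$ events $a_j,b_j$, each copy is attached to at most one event of an older copy. So the treewidth grows by at most $2m-1$. After $h-1$ steps we have the stated parameters. The instance also has a timetable using at most $h(d+1)\le2mh^2<p$ timeslots, which lies in another component. ∎

### 4.3 Planar constraint graphs

**Theorem 8.** *For every $m\ge4$ there is an instance with a planar constraint graph, height at most $7m$, $p=m^3+1$ and a disconnected search space.*

*Proof.* *Block* $j$ consists of the timeslots $m(j-1)+1,\dots,mj$. An event in timeslot $mj+1$ has *rank* $j$. A *rung* is a directed path with one event in each timeslot of a block. An event *sees* a rung if it conflicts with all events of the rung outside its own timeslot.

Let $b$ have rank $k$ and $u$ rank $i$, where $1\le i\le k<i+2m$. We define a gadget $Y(x,b,u)$, allowing $u=b$ or $u=x$. Its purpose is to give $x$ pinned neighbors throughout block $k$. Put $k_0=\max\{1,i-m+1\}$.

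1. Build a *ladder*. For $k_0\le j\le k$, take a new rung $R_j$ in block $j$, a new event $a_j$ in timeslot $m(j-1)$, and an event $b_j$ of rank $j$, which is new except that $b_k=b$. Add arcs from $a_j$ to the start of $R_j$ and from its end to $b_j$. For $k_0\le j<k$, add $a_j\to a_{j+1}$ and $b_j\to b_{j+1}$, let $a_{j+1}$ see $R_j$, and let $b_j$ see $R_{j+1}$. Let $x$ see $R_k$.

2. For each $1\le j<k_0$, take a directed path $v_0\to\dots\to v_s=u$ whose other events are new and are called *hubs*. Let $v_0$ have rank $j$, and let consecutive ranks differ by at least $m$ and less than $2m$. This is possible because $i-j\ge m$. Add $Y(a_{k_0},v_0,v_0)$.

3. For each arc $v\to v'$ of these paths, with ranks $e<f$, take a directed path $g_{e+1}\to\dots\to g_f=v'$. Here $g_n$ has rank $n$ and is new for $n<f$. Add $Y(v,g_n,v)$ for $e<n\le f$, and $Y(g_{n-1},g_n,v)$ for $e+1<n\le f$.

The rank of the third argument decreases in every recursive call, so the construction is finite. Our instance is $Y(x,b,b)$ with $b$ of rank $m^2$, after deleting $x$ and all events in timeslot $0$. The deletion changes no remaining window. We count this last event $b$ as a hub.

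*All events are blocked.* The events on rungs are pinned. Every $a_j$ has an out-neighbor in the next timeslot. For $j>k_0$ its window lies in block $j-1$, where it sees a rung. For $j=k_0$ its window lies in the blocks below $k_0$, which are handled by step 2.

Every $b_j$ has an in-neighbor in the preceding timeslot. So does every $g_n$ and every hub, each being the second argument of a gadget. Hence the window of a new $b_j$ lies in block $j+1$, and that of a new $g_n$ in block $n+1$. The window of a hub $v$ as in step 3 lies in the blocks $e+1,\dots,f$. In each case the event sees a rung in every such block. The last event is pinned in timeslot $p$.

*The height is at most $7m$.* A gadget adds no arc leaving its arguments, and it adds arcs entering only its second and third arguments. These are always hubs or events $g_n$, and the third is always a hub. A directed path therefore runs through at most one ladder, then at most one path from step 3, and then hubs only. In the ladder it visits at most one rung and fewer than $3m$ new events $a_j,b_j$. It visits fewer than $2m$ new events $g_n$. It visits at most $m$ hubs, since their ranks lie in $[m^2]$ and differ by at least $m$.

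*The constraint graph is planar.* We show by induction that $Y(x,b,u)$, with its arguments regarded as distinct vertices, can be drawn inside a triangle with corners $x,b,u$. Contracting a side then shows that a gadget with two equal arguments can be drawn in place of an edge.

For step 3, draw a fan with center $v$ and path $g_{e+1},\dots,g_f$. Replace each spoke $vg_n$ by $Y(v,g_n,v)$, and fill each triangle with $Y(g_{n-1},g_n,v)$. Both $v$ and $v'$ remain on the outer face, so this drawing fits alongside the arc $v\to v'$. Thus steps 2 and 3 can be drawn along the internally disjoint paths $a_{k_0},v_0,\dots,v_s$. Together they can replace a single edge $a_{k_0}u$.

Draw the ladder with the $a_j$ on the left, the $b_j$ on the right, and horizontal rungs ordered from bottom to top. Between $R_j$ and $R_{j+1}$, the conflicts of $a_{j+1}$ and those of $b_j$ go on opposite sides of the diagonal $a_{j+1}b_j$. Put $x$ above $R_k$ and $u$ below the ladder. Then $x,b,u$ lie on the outer face, as required.

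Every conflict joins an event on a rung to an event on no rung, so the conflict graph is bipartite. Since $m^3+1>14m$, Proposition 5 completes the proof. ∎

**Corollary 1.** *For planar constraint graphs, and for $K_{3,t}$-minor-free constraint graphs with fixed $t\ge3$, we have $T(h)=\Theta(h^3)$.*

## 5 Conclusions

Degeneracy certifies connectedness under availability requirements, but not under precedence requirements. For these, the worst-case number of timeslots is cubic in the height for planar constraint graphs, exponential for treewidth three, and unbounded for degeneracy two. In all three cases a timetable exists with linearly many timeslots.

We have not optimized the constants, and our bounds are too large to certify typical benchmark instances. The base of the exponential growth remains open; for treewidth three it lies between 2 and 5. It would also be interesting to determine $T(h)$ for treewidth two, where Theorem 4 gives $O(h^3)$, and to bound the diameter of the search space.
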